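\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[comma,authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[theo]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\seeapp}[1]{\noindent\textit{Proof:} See Appendix \ref{#1}.\medskip}

\begin{document}

\title{\Large No Arbitrage Makes the Hansen-Jagannathan Distance Robust to Weak (Proxy) Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

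\begin{abstract}
The Hansen-Jagannathan (HJ) distance of a linear asset pricing model cannot be estimated uniformly well when (proxy) factors may be weak. We show that its no-arbitrage version can, with no rank condition and no bound on the risk prices. We assume moment bounds, a quantitative absence of arbitrage, and one payoff bounded away from zero. With $N$ assets and $T$ i.i.d.\ sub-Gaussian observations, the squared distances of all $K$-factor models formed from $M$ candidates are estimated simultaneously at rate $\sqrt{(N+K\log(eM/K))/T}$. The resulting model selection is minimax optimal in $K$ and $M$ up to a logarithm. If the positivity constraint binds and densities are bounded, the estimated distance and pseudo-true risk prices are uniformly asymptotically normal with conventional standard errors. This holds for geometrically mixing data, in fixed dimension or, with sub-Gaussian tails, for $N+K\le T^{1/2-\epsilon}$. Finally, we find the exact effect of many Gaussian noise factors. While $N$ of them give a perfect conventional fit, driving a positive no-arbitrage distance to zero takes an explicit positive fraction of $T$.
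\end{abstract}

\section{Introduction}
Empirical asset pricing has to choose among hundreds of proposed factors \citep{harvey}, and no small set of them is expected to price all assets exactly. A standard yardstick is the distance of \citet{hj} between the stochastic discount factor (SDF) of a model and the SDFs that price the test assets; see \citet{kr}. Many proposed factors are only weakly correlated with returns. Such factors distort estimates and tests \citep{kanzhang,kleibergen,gkr17}, and they often occur together with misspecification \citep{kz22}.

\citet{kong} examines their effect on the HJ statistic. The statistic rewards useless factors, and its test can reject a four-factor model while accepting a three-factor model nested in it. That paper offers two robust specification tests, but observes in its Appendix A that its robust HJS statistic is a poor guide to model selection. The underlying question thus remains. Is there an HJ distance that can be estimated, and used to select and compare models, without knowing how strong the factors are?

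This paper shows that the second distance of \citet{hj}, which compares a model only with \emph{nonnegative} SDFs, has this property. A weak factor can fit returns only through a very large coefficient, which makes the SDF negative much of the time. The no-arbitrage distance charges for this. Under moment bounds, a quantitative absence of arbitrage, and the presence of one payoff bounded away from zero, we obtain three results.

The \textit{first result} concerns model selection. The squared no-arbitrage distance is locally Lipschitz in the distribution of the data, with a constant free of factor strength and of dimension. For i.i.d.\ sub-Gaussian data, one can therefore search over all $K$-factor models among $M$ candidates whenever $N+K\log(eM/K)=o(T)$. No procedure improves the resulting rate in $K$ and $M$ by more than a logarithm.

The \textit{second result} concerns inference. Suppose that densities are bounded and that the positivity constraint binds with probability bounded away from zero. Then the Jacobian of the first-order conditions is uniformly invertible, even if all betas vanish. Under the mixing and dimension conditions of Theorem \ref{th:normal}, the estimated distance and risk prices are uniformly asymptotically normal. For normal returns with a Sharpe ratio bounded away from zero and infinity, ordinary $t$ and Wald tests have exact asymptotic size for strong, weak and useless factors alike. For i.i.d.\ data in fixed dimension, we also give a confidence interval of length $O_p(T^{-1/2})$ for the squared distance that does not need the constraint to bind.

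The \textit{third result} locates the point at which robustness ends. We derive the limit of the sample distance when $\kappa T$ Gaussian noise factors are added to a fixed model, and the critical $\kappa$ at which this limit reaches zero.

The no-arbitrage distance has been studied before. \citet{hhl}, \citet{lxz} and \citet{gkr16} develop limit theory at a fixed distribution under identification conditions. \citet{lxz} and \citet{wz} find that it judges volatile SDFs more harshly, and \citet{gkr16} give closed forms under elliptical returns and discuss its costs as a ranking criterion. We are not aware of earlier results that are uniform in factor strength. Work on weak factors has taken other routes. \citet{gkr14} treat factors that are either useful or exactly useless, and \citet{bryzgalova} removes weak factors by a penalty. \citet{kz25} allow for both misspecification and weak identification, with a conservative test whose confidence sets can be unbounded. \citet{gx} and \citet{am} estimate risk premia from large cross-sections, and \citet{cn} regularize the conventional distance for many assets. The idea that a sign constraint can replace a penalty is known in regression \citep{sh}.

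Robustness has a price, because the target changes. A very noisy proxy for a correct factor has zero conventional distance, but the no-arbitrage distance gives it almost no credit. Theorem \ref{th:imp} shows that some such change is unavoidable.

Section \ref{sec:model} sets out the model and the problem. Sections \ref{sec:select}, \ref{sec:inf} and \ref{sec:break} contain the three results, and the appendices contain the proofs.

We write $\norm{v}_q=(\E|v|^q)^{1/q}$, $\norm{v}=\norm{v}_2$ and $v^{\pm}=\max(\pm v,0)$. Euclidean and operator norms are denoted by $|\cdot|$, the vector of ones by $\iota_N$, and the standard normal distribution function by $\Phi$. For a law $P$, $Pf$ is the mean of $f$. The positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions.

\section{Models and Problems}\label{sec:model}
We first define the two distances and then explain why they behave differently.

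\subsection{Baseline model setting}
Let $r_t$ be an $N\times1$ vector of gross returns and $g_t$ an $M\times1$ vector of candidate factors. The process $(r_t,g_t)$ is strictly stationary with marginal law $P$. A model is a set $S$ of at most $K$ factors, where $1\le K\le M$. With $G=(1,g_S')'$, define
\[
\Y_S=\{G'\theta\},\qquad \X=\{r'\lambda\},\qquad \V_S=\Y_S+\X,
\]
where $\theta$ and $\lambda$ are unrestricted. These are the SDFs of the model, the portfolio payoffs, and their span. The price of $x=r'\lambda$ is $\pi(x)=\iota_N'\lambda$. We call the slope coefficients in $\theta$ risk prices.

The conventional distance is $\delta(S)=\inf\{\norm{y-m}:y\in\Y_S,\ \E(mr)=\iota_N\}$. The no-arbitrage distance uses the set $\M=\{m\in L^2:m\ge0,\ \E(mr)=\iota_N\}$:
\[
\delta_+(y)=\min_{m\in\M}\norm{y-m},\qquad \delta_+(S)=\min_{y\in\Y_S}\delta_+(y).
\]
We write $y_S=G'\theta_S$ and $m_S$ for a minimizing pair. Hats denote the same objects under another law $\hP$. Unless stated otherwise $\hP$ is the empirical law, so that $\hd_+^2(S)$ is the value of the convex quadratic program
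\begin{equation}\label{eq:qp}
\min_{\theta,\;m_1,\dots,m_T\ge0}\ \frac1T\sum_{t=1}^T(G_t'\theta-m_t)^2\quad\text{subject to}\quad\frac1T\sum_{t=1}^Tm_tr_t=\iota_N .
\end{equation}
The symbols $\norm{\cdot}$ and $\E$ refer to $P$. Fix constants $A\ge1$ and $q\ge4$.

\begin{assumption}\label{as:mom}
For each model $S$ considered, $\norm{v}_q\le A\norm{v}$ for all $v\in\V_S$.
\end{assumption}

We call the data \emph{sub-Gaussian} if, in addition, $\E\exp(v^2/A^2)\le2$ for all $v\in\V_S$ with $\norm{v}\le1$.

\begin{assumption}\label{as:na}
(i) Some payoff $x_0\in\X$ satisfies $x_0\ge1$ and $\norm{x_0}\le A$. (ii) Some $m_0\in\M$ satisfies $m_0\ge1/A$ and $\norm{m_0}\le A$.
\end{assumption}

A Treasury bill provides the payoff in (i), and (ii) quantifies the absence of arbitrage. Assumption \ref{as:na} concerns returns only. Neither assumption requires the factors to be correlated with returns, or the errors to be free of omitted factors.

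\begin{example}[Normal returns]\label{ex:normal}
The data are i.i.d.\ and jointly normal, one asset is risk-free with gross return in $[1/2,2]$, and the largest Sharpe ratio lies in a fixed interval $[s_0,s_1]\subset(0,\infty)$.
\end{example}

Appendix \ref{app:b} verifies that these data are sub-Gaussian and satisfy all numbered assumptions of this paper. The constant $A$ depends only on $s_0$, $s_1$ and $q$, whatever the dimensions and the betas.

\subsection{Problems and the role of no arbitrage}
The following is an instance of the argument of \citet{dufour}. We record it for contrast.

\begin{theo}\label{th:imp}
Let the data be i.i.d.\ from a law $P_0$ satisfying Assumptions \ref{as:mom} and \ref{as:na}. Suppose one factor in $S$ is standard normal and independent of all other variables. Then there are laws $P_\varepsilon$, $\varepsilon>0$, satisfying the same assumptions for $S$, such that $\delta(S)=0$ under $P_\varepsilon$ and $P_\varepsilon^{\otimes T}\to P_0^{\otimes T}$ in total variation as $\varepsilon\to0$, for every $T$.
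\end{theo}
\seeapp{app:a}

Hence a test of $\delta(S)=0$ that is valid for all factor strengths has power at most its level at $P_0$, however bad the model is. Likewise, no measure of fit that vanishes whenever $\delta(S)=0$ and is positive at $P_0$ has a uniformly consistent estimator. The HJS test of \citet{kong} excludes the laws $P_\varepsilon$ with small $\varepsilon$ by confining $\theta$ to a compact set chosen in advance.

No arbitrage supplies such a bound by itself. For $j\in S$, let $S'=S\setminus\{j\}$, and let $u_j$ be the residual from projecting $g_j$ on $\Y_{S'}$, scaled to unit norm (or zero if the residual vanishes). We measure the strength of factor $j$ by
\[
\rho_j(S)=\norm{\E(u_j\mid r,g_{S'})}.
\]
For normal data this is its partial multiple correlation with returns. It is then $O(T^{-1/2})$ for the weak factors of \citet{kong} with fixed $N$.

\begin{lem}\label{lem:key}
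Suppose Assumptions \ref{as:mom} and \ref{as:na} hold. Then
\begin{itemize}
\item[(i)] $\delta_+(y)\ge A^{-2}\norm{y}-A^2$ for all $y\in\V_S$, so $y_S$ exists and $\norm{y_S}\le2A^4$;
\item[(ii)] $\big(\E[u_j(y_{S'}-m_{S'})]\big)^2\le\delta_+^2(S')-\delta_+^2(S)\le\min\big\{(\E[u_jy_S])^2,\ C\rho_j(S)\big\}$.
\end{itemize}
\end{lem}
\seeapp{app:a}

A factor can thus improve the fit only in proportion to its strength.

\section{Model selection with many candidate factors}\label{sec:select}
Let $\Delta_S$ be the smallest constant such that
\[
\big|(\hP-P)(v^+)^2\big|\le\Delta_S\norm{v}^2\qquad\text{for all }v\in\V_S .
\]
Our stability result involves no sampling assumption.

\begin{theo}\label{th:lip}
Suppose $P$ satisfies Assumptions \ref{as:mom} and \ref{as:na}, and let $\hP$ be any law with $\Delta_S\le c$. Then minimizers $\widehat y_S$ exist, each has $\norm{\widehat y_S}\le C$, and
\[
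\big|\hd_+^2(S)-\delta_+^2(S)\big|\le C\Delta_S,\qquad \delta_+^2(\widehat y_S)\le\delta_+^2(S)+C\Delta_S .
\]
\end{theo}
\seeapp{app:a}

Here $\delta_+(\widehat y_S)$ is the out-of-sample distance of the fitted SDF. The constants do not depend on $S$, so the theorem applies to all models at once. Put $d=K\log(eM/K)$.

\begin{theo}\label{th:zoo}
(i) Suppose the data are i.i.d.\ and sub-Gaussian, and Assumptions \ref{as:mom} and \ref{as:na} hold for all $|S|\le K$. Let $\alpha\in(0,1)$ and $\varepsilon_T=\sqrt{(N+d+\log(1/\alpha))/T}\le c$. With probability at least $1-\alpha$, for all $|S|\le K$,
\[
\big|\hd_+^2(S)-\delta_+^2(S)\big|\le C\varepsilon_T,\qquad \delta_+^2(\widehat y_S)\le\delta_+^2(S)+C\varepsilon_T .
\]
In particular, the SDF $\widehat y$ of the best-fitting model has $\delta_+^2(\widehat y)\le\min_{|S|\le K}\delta_+^2(S)+C\varepsilon_T$.

(ii) Let $N=2$ and $C\le d\le T$. For every estimator $\widetilde y=\widetilde\theta_0+g'\widetilde\theta$, sparse or not, there is a law as in (i), with $q=4$ and an absolute constant $A$, under which
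\[
\delta_+^2(\widetilde y)\ge\min_{|S|\le K}\delta_+^2(S)+c\sqrt{\frac{d}{T\log(eT/d)}}
\]
with probability at least $1/2$.
\end{theo}
\seeapp{app:a}

This suggests the following procedure, with a penalty $\phi_T$.

\noindent\textbf{Step (1)}: Solve (\ref{eq:qp}) for every model with at most $K$ factors.

\noindent\textbf{Step (2)}: Reject model $S$ if $\hd_+^2(S)>\phi_T$.

\noindent\textbf{Step (3)}: Select a model $\widehat S$ that minimizes $\hd_+^2(S)+\phi_T|S|$.

\begin{coro}\label{co:select}
Let $\phi_T\ge C\varepsilon_T$. On the event in Theorem \ref{th:zoo}(i):
\begin{itemize}
\item[(i)] no model with $\delta_+(S)=0$ is rejected, every model with $\delta_+^2(S)>2\phi_T$ is rejected, and every submodel of a rejected model is rejected;
\item[(ii)] $\delta_+^2(\widehat S)\le\min_{|S|\le K}\{\delta_+^2(S)+\phi_T(|S|+1)\}$;
\item[(iii)] every selected factor has strength $\rho_j(\widehat S)\ge c\phi_T$.
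\end{itemize}
\end{coro}
\seeapp{app:a}

Part (i) removes the conflict between nested models that \citet{kong} documents. Part (iii) removes the preference for useless factors.

\section{Inference with factors of any strength}\label{sec:inf}
In this section $\E(GG')$ and $\E(rr')$ are nonsingular, with no bound on their eigenvalues.

\begin{assumption}\label{as:dens}
Every nonconstant $v\in\V_S$ has a density bounded by $A/\sd(v)$.
\end{assumption}

\subsection{Risk prices and nested models}
\begin{assumption}\label{as:bind}
For some minimizing pair, $P(m_S=0)\ge1/A$.
\end{assumption}

This assumption needs only a nonzero risk premium and lower tails without a floor.

\begin{lem}\label{lem:bind}
Suppose Assumptions \ref{as:mom} and \ref{as:na} hold and some zero-cost portfolio has Sharpe ratio at least $s_0>0$. If $P(v\le\E v-\sd(v)/s_0)\ge p_0$ for all $v\in\V_S$, then $P(m_S=0)\ge p_0$.
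\end{lem}
\seeapp{app:b}

By duality $m_S=(G'\theta_S-r'\lambda_S)^+$ for some $\lambda_S$. The first-order conditions are $\E\psi=0$, with Jacobian $H$ in $(\theta,\lambda)$:
\begin{equation}\label{eq:H}
\psi=\begin{pmatrix}G(y_S-m_S)\\ \iota_N-rm_S\end{pmatrix},\qquad
H=\E\begin{pmatrix}GG'\one\{m_S=0\}&Gr'\one\{m_S>0\}\\ -rG'\one\{m_S>0\}&rr'\one\{m_S>0\}\end{pmatrix}.
\end{equation}
For the conventional distance the upper left block is zero, and $H$ is invertible only if $\E(rG')$ has full column rank. In (\ref{eq:H}) both diagonal blocks are positive definite, and the off-diagonal blocks cancel in every quadratic form. No rank condition is needed.

Call $a$ \emph{normalized} if $a'(\E GG')^{-1}a=1$. This scaling does not affect $t$-ratios. Let $\Delta_S^*\ge\Delta_S$ be the smallest constant such that
\[
\big|(\hP-P)(uv\one\{w>0\})\big|\le\Delta_S^*\norm{u}\norm{v}\qquad\text{for all }u,v,w\in\V_S .
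\]

\begin{theo}\label{th:exp}
Suppose Assumptions \ref{as:mom}, \ref{as:na}, \ref{as:dens} and \ref{as:bind} hold, and let $\gamma=(q-2)/(q+1)$. Then $\theta_S$ is unique. For every law $\hP$ with $\Delta_S^*\le c$ and every normalized $a$,
\begin{align*}
\big|\hd_+^2(S)-\delta_+^2(S)-(\hP-P)(y_S^2-m_S^2)\big|&\le C(\Delta_S^*)^2,\\
\big|a'(\widehat\theta_S-\theta_S)+(a',0)H^{-1}\hP\psi\big|&\le C(\Delta_S^*)^{1+\gamma}.
\end{align*}
\end{theo}
\seeapp{app:b}

Let $\tau$ be a vector with a fixed number of entries, each of the form $\delta_+^2(S)$ or $a'\theta_S$ with $a$ normalized. The entries may come from different models. Inference on $\tau$ takes the textbook form.

\noindent\textbf{Step (1)}: Solve (\ref{eq:qp}) for each model involved to obtain $\widehat\tau$.

\noindent\textbf{Step (2)}: Form the sample versions of the influence functions $y_S^2-m_S^2$ and $-(a',0)H^{-1}\psi$.

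\noindent\textbf{Step (3)}: Estimate their long-run covariance matrix $\Omega$ by the Bartlett estimator $\widehat\Omega$ of the demeaned series, with bandwidth $b_T\to\infty$, $b_T\le T^{1/4}$.

\begin{theo}\label{th:normal}
Suppose the assumptions of Theorem \ref{th:exp} hold with $q>4$ for each model involved, and the $\beta$-mixing coefficients of the data satisfy $\beta(k)\le Ae^{-k/A}$. Suppose also that either (a) $N+K$ is bounded, or (b) the data are sub-Gaussian and $N+K\le T^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Then, uniformly over all such processes and targets, the bounded Lipschitz distance between the law of $\sqrt T(\widehat\tau-\tau)$ and $N(0,\Omega)$ tends to zero, $|\Omega|\le C$, and $\widehat\Omega-\Omega\to_p0$.
\end{theo}
\seeapp{app:b}

Thus $t$-ratios are uniformly standard normal wherever their asymptotic variance is bounded away from zero. Where it might not be, as for the difference between two similar models, flooring the estimated variance at any positive constant gives a conservative test. The next result shows that this variance condition does not hide a condition on factor strength.

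\begin{coro}\label{co:normal}
In Example \ref{ex:normal}, let $N+K\le T^{1/2-\epsilon}$. The $t$-ratios for $\delta_+^2(S)$ and for each risk price converge to $N(0,1)$. The Wald statistic for a fixed number $k$ of risk prices converges to $\chi^2(k)$. Both statements hold uniformly over the covariances between factors and returns.
\end{coro}
\seeapp{app:b}

Since $\theta_S$ is unique, a nested model fits as well as $S$ if and only if the extra risk prices are zero. The Wald test therefore compares nested models, even when the smaller one also contains weak factors. It does not simply ignore weak factors. By Lemma \ref{lem:key}(ii), the $t$-test for factor $j$ has power tending to one whenever $\sqrt T\,|\E[u_j(y_{S'}-m_{S'})]|\to\infty$.

\subsection{Confidence intervals without a binding constraint}
Assumptions \ref{as:dens} and \ref{as:bind} together imply $\delta_+(S)>0$. Moreover, the constraint may bind rarely. For normal returns with Sharpe ratio $0.3$, Lemma \ref{lem:bind} guarantees only a probability of about $0.0004$, so the normal approximation for risk prices may need long samples. The following interval does not use Assumption \ref{as:bind}.

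Fix $\varsigma>0$ and let $z=\Phi^{-1}(1-\alpha/2)$. Let $\widehat m_y$ attain $\hd_+(y)$, and let $\widehat s(y)$ be the larger of $\varsigma$ and the sample standard deviation of $y^2-\widehat m_y^2$.

\noindent\textbf{Step (1)}: Let $LB$ be the infimum of $\hd_+^2(y)-z\widehat s(y)/\sqrt T$ over all $y\in\Y_S$ with $\hd_+^2(y)\le\hd_+^2(S)+1$.

\noindent\textbf{Step (2)}: Fit $\widetilde y$ by (\ref{eq:qp}) on the first $\lfloor T/2\rfloor$ observations. On the remaining $n$ observations compute $UB=\hd_+^2(\widetilde y)+z\widehat s(\widetilde y)/\sqrt n$.

The split in Step (2) follows \citet{mmw}.

\begin{theo}\label{th:ci}
Consider i.i.d.\ data with $N+K$ bounded, satisfying Assumptions \ref{as:mom} (with $q>4$), \ref{as:na} and \ref{as:dens}. Uniformly over this class, $[LB,UB]$ covers $\delta_+^2(S)$ with probability at least $1-\alpha-o(1)$, and both endpoints are within $O_p(T^{-1/2})$ of $\delta_+^2(S)$.
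\end{theo}
\seeapp{app:b}

This includes correct models, bounded factors and nonunique $\theta_S$. By Theorem \ref{th:imp}, no such interval exists for the conventional distance.

\section{Breakdown with many useless factors}\label{sec:break}
Fix a model $S$ and add $J$ noise factors that are i.i.d.\ standard normal over factors and time, independently of the data. Neither population distance changes. Yet if the sample returns have full rank, the conventional sample distance is almost surely zero once $J\ge N$, for any $T$. The reason is that the sample cross-moment matrix of returns and noise factors then has rank $N$.

Let $\hd_{+,J}$ be the no-arbitrage sample distance of the enlarged model. With $\xi\sim N(0,1)$ independent of $(r,g)$, define
\[
D(\sigma)=\min_{y\in\Y_S}\delta_+(y+\sigma\xi),\qquad \kappa_c=\inf_{\sigma>0}\frac{D(\sigma)^2}{\sigma^2}.
\]

\begin{theo}\label{th:break}
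Let $(r_t,g_t)$ be a fixed stationary ergodic process satisfying Assumptions \ref{as:mom} and \ref{as:na}. If $J/T\to\kappa\in[0,1)$, then
\[
\hd_{+,J}\to_p\Lambda(\kappa)=\min_{\sigma\ge0}\big(D(\sigma)-\sigma\sqrt\kappa\big)^+ .
\]
Here $\Lambda(0)=\delta_+(S)$ and $\Lambda(\kappa)\le\sqrt{1-\kappa}\,\delta_+(S)$. If $\delta_+(S)>0$, then $0<\kappa_c\le1$, and $\Lambda(\kappa)>0$ if and only if $\kappa<\kappa_c$.
\end{theo}
\seeapp{app:c}

For a misspecified model, the sample distance thus stays consistent if and only if $\kappa=0$. The theorem also covers many weak proxies $Bf_t+e_t$ for a fixed latent vector $f_t$, if the errors are i.i.d.\ $N(0,\Sigma_e)$, independent of everything else, and $B'\Sigma_e^{-1}B$ is a fixed positive definite matrix. A linear transformation turns them into $\dim f_t$ factors with a fixed law and a block of pure noise.

\begin{coro}\label{co:break}
In Example \ref{ex:normal}, let $S=\emptyset$ and let $s$ be the largest Sharpe ratio. With $\mu(\eta)=\E(\eta+\xi)^+$,
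\[
\kappa_c=\Phi(-\eta),\qquad\text{where $\eta$ is the unique solution of}\quad s^2=\Phi(\eta)\,\frac{\mu(-\eta)}{\mu(\eta)} .
\]
\end{coro}
\seeapp{app:c}

For $s=0.3$ this gives $\eta\approx0.86$ and $\kappa_c\approx0.195$. A spurious perfect fit then takes about one noise factor for every five observations.

\section{Conclusions}
Under our moment and no-arbitrage assumptions, weak factors do not obstruct the estimation of the no-arbitrage HJ distance or its use for model selection. When the positivity constraint binds and densities are bounded, they do not obstruct standard large-sample inference on its risk prices either. We have not studied finite-sample accuracy by simulation. The case of more assets than periods and the logarithmic gap in Theorem \ref{th:zoo} remain open.

\appendix
\section{Proofs related to Sections \ref{sec:model} and \ref{sec:select}}\label{app:a}
H\"older's inequality gives $\norm{v}\le\norm{v}_1^{1/3}\norm{v}_4^{2/3}$. Assumption \ref{as:mom} therefore implies
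\begin{equation}\label{eq:l1}
\E|v|\ge A^{-2}\norm{v},\qquad v\in\V_S .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:imp}]
Let $m^*$ be the projection of $m_0$ on $\X$, and replace the useless factor $\xi$ by $\xi+\varepsilon m^*$. The space $\V_S$ consists of the same random variables, so the assumptions are preserved. The SDF $(\xi+\varepsilon m^*)/\varepsilon$ prices every asset. The Kullback-Leibler divergence between the sample laws is $T\varepsilon^2\norm{m^*}^2/2\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
(i) Every $m\in\M$ satisfies
\begin{equation}\label{eq:mass}
\E|m|\le\E(mx_0)=\E(m_0x_0)\le A^2 .
\end{equation}
Hence $\norm{y-m}\ge\E|y|-A^2$, and (\ref{eq:l1}) gives the inequality. The rest follows from $\delta_+(0)\le A$.

(ii) Put $k=\E[u_j(y_{S'}-m_{S'})]$. Then $\delta_+^2(S)\le\norm{y_{S'}-ku_j-m_{S'}}^2=\delta_+^2(S')-k^2$. Next write $y_S=y'+bu_j$ with $y'\in\Y_{S'}$ and $b=\E(u_jy_S)$. Since $y_S-m_S$ is orthogonal to $\Y_S$, we have $\delta_+^2(S')\le\norm{y'-m_S}^2=\delta_+^2(S)+b^2$. Finally, $m'=\E(m_S\mid r,g_{S'})$ lies in $\M$, and Jensen's inequality gives
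\[
\delta_+(S')\le\norm{y'-m'}\le\delta_+(S)+|b|\rho_j(S).
\]
Now use $|b|\le2A^4$ and $\delta_+(S)\le\delta_+(S')\le A$.
\end{proof}

We need the duality of \citet{hj}, which we derive briefly. For $y\in\V_S$ and $x\in\X$ put $w=y-x$ and
\[
L(y,x)=\E\big[y^2-(w^+)^2\big]-2\pi(x).
\]
This is concave in $x$. For any $m\in\M$, substituting $\pi(x)=\E[m(y-w^++w^-)]$ yields
\begin{equation}\label{eq:id}
L(y,x)=\norm{y-m}^2-\norm{w^+-m}^2-2\E(mw^-).
\end{equation}
Thus $L(y,x)\le\delta_+^2(y)$. If $x$ maximizes $L(y,\cdot)$, the first-order condition says that $w^+\in\M$. Then (\ref{eq:id}) with $m=w^+$ shows that $w^+$ attains $\delta_+(y)$ and $L(y,x)=\delta_+^2(y)$. The same holds for $\widehat L$ under $\hP$.

\begin{lem}\label{lem:ball}
For each $R$ there is $C_R$, depending only on $A$ and $R$, with the following property. If $\Delta_S\le1/C_R$, $y\in\V_S$ and $\norm{y}\le R$, then $L(y,\cdot)$ and $\widehat L(y,\cdot)$ have maximizers, all of norm at most $C_R$, and $|\hd_+^2(y)-\delta_+^2(y)|\le C_R\Delta_S$.
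\end{lem}
\begin{proof}
Since $m_0\ge1/A$ and $\norm{m_0}\le A$,
\[
\E|w|\le\norm{w^+-m_0}+A+A\,\E(m_0w^-)\le1+A+A\big(\norm{w^+-m_0}^2+2\E(m_0w^-)\big).
\]
By (\ref{eq:l1}) and (\ref{eq:id}), $L(y,x)\le(R+A)^2+2-A^{-3}\norm{y-x}$. So there is $R'$ with $L(y,x)\le-1$ whenever $\norm{x}=R'$. For $\norm{x}\le R'$, the identity $y^2=(y^+)^2+((-y)^+)^2$ gives
\[
|\widehat L(y,x)-L(y,x)|\le\big(2R^2+(R+R')^2\big)\Delta_S .
\]
If this bound is below one, both functions are negative on the sphere $\norm{x}=R'$. Both are nonnegative at $x=0$. By concavity their maximizers exist and lie inside the sphere, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lip}]
By Lemma \ref{lem:key}(i), choose $R$ so that $\delta_+^2(y)\ge A^2+4$ when $\norm{y}=R$. Let $\Delta_S\le1/C_R$. Then $\hd_+^2(0)\le A^2+1$, while $\hd_+^2(y)\ge A^2+3$ on that sphere. As $\hd_+^2$ is convex,
\begin{equation}\label{eq:level}
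\{y\in\Y_S:\hd_+^2(y)\le\hd_+^2(S)+1\}\subset\{y:\norm{y}\le R\}.
\end{equation}
Both minimizations can thus be restricted to this ball. There the criteria differ by at most $C_R\Delta_S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zoo}(i)]
We use the following consequence of \citet[Theorem 5.5]{dirksen}. Let a class $\mathcal F$ have radius $R$ and entropy integral $I=\int_0^\infty\sqrt{\log N(\mathcal F,s)}\,ds$, both in the sub-Gaussian Orlicz norm. For i.i.d.\ data and $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{f\in\mathcal F}|(\hP-P)f^2|\le C(R\omega+\omega^2),\qquad\omega=(I+R\sqrt u)/\sqrt T .
\]
Take $\mathcal F=\{v^+:v\in\V_S,\norm{v}\le1\}$. Since $v\mapsto v^+$ is a pointwise contraction, $R\le A$ and $N(\mathcal F,As)\le(3/s)^{N+K+1}$ for $s\le1$. Hence $I\le C\sqrt{N+K}$. There are at most $e^d$ models. With $u=d+\log(1/\alpha)$, a union bound gives $\max_S\Delta_S\le C\varepsilon_T$ with probability at least $1-\alpha$. Apply Theorem \ref{th:lip}.
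\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zoo}(ii)]
\textbf{Step (1): the laws.} Let $\zeta=\pm1$ with equal probability and $r=(1,3/2+\zeta)'$. Every $m\in\M$ has projection $m_0=1-\zeta/2$ on the span of $1$ and $\zeta$. Let $g=\varepsilon\zeta a+e$, where $e\sim N(0,I_M)$ is independent of $\zeta$ and $a$ is a unit vector with $K$ nonzero entries. Set $\varepsilon=c_0\sqrt{d/T}$ for a small absolute constant $c_0$. All variables are linear in $(1,\zeta,e)$, so the assumptions hold with an absolute constant. By orthogonality,
\[
\delta_+^2(\theta_0+g'\theta)=(\theta_0-1)^2+(\tfrac12+\varepsilon a'\theta)^2+Q(|\theta|),\qquad Q(\sigma)=\delta_+^2(m_0+\sigma\xi),
\]
with $\xi\sim N(0,1)$ independent of $\zeta$. We have
\[
\sigma^2\Phi\big(-1-\tfrac{3}{2\sigma}\big)\le Q(\sigma)\le2\sigma^2e^{-1/(8\sigma^2)} .
\]
The lower bound follows from $Q(\sigma)\ge\norm{(3/2+\sigma\xi)^-}^2$. For the upper bound, clipping $\xi$ at $\pm1/(2\sigma)$ turns $m_0+\sigma\xi$ into an element of $\M$, and $\E((|\xi|-t)^+)^2\le2e^{-t^2/2}$.

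\textbf{Step (2): a good SDF must locate $a$.} Put $\sigma_0=1/(4\sqrt{\log(1/\varepsilon)})$. The choice $\theta_0=1$, $\theta=-\sigma_0a$ shows that
\[
\min_{|S|\le K}\delta_+^2(S)\le\tfrac14-\varepsilon\sigma_0+3\varepsilon^2\sigma_0^2\le\tfrac14-\tfrac12\varepsilon\sigma_0 .
\]
If $\delta_+^2(\widetilde y)$ exceeds this minimum by less than $\varepsilon\sigma_0/4$, then $\varepsilon|a'\widetilde\theta|>Q(|\widetilde\theta|)+\varepsilon\sigma_0/4$. For small $c_0$, the lower bound on $Q$ gives $Q(\sigma)\ge\varepsilon\sigma$ for all $\sigma\ge12\sigma_0$. Hence $|\widetilde\theta|<12\sigma_0$, and the event $\mathcal E=\{|a'\widetilde\theta|>|\widetilde\theta|/48\}$ occurs.

\textbf{Step (3): this is unlikely.} Form $K$ disjoint blocks of $B=\lfloor M/K\rfloor$ coordinates. Draw $a$ by placing $\pm K^{-1/2}$ at one position in each block, with independent uniform signs and positions. Fix a unit vector $v$. Its entries exceeding $96/\sqrt K$ in absolute value contribute at most $1/96$ to $|a'v|$. Let $Z$ be the contribution of the others. From $\cosh x\le1+x^2e^{|x|}/2$,
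\[
\E e^{\pm sKZ}\le\exp\big(s^2Ke^{96s}/(2B)\big),\qquad s>0 .
\]
Take $s=c(1+\log B)$ with $c$ so small that $se^{96s}\le B/96$ for all $B\ge1$. Chernoff's bound gives $\Pr(|a'v|>1/48)\le2e^{-sK/192}\le2e^{-c_1d}$.

So $\mathcal E$ has probability at most $2e^{-c_1d}$ if the data are generated with $\varepsilon=0$, independently of $a$. The actual joint law of $a$ and the data has Kullback-Leibler divergence $T\varepsilon^2/2=c_0^2d/2$ from that one. The data processing inequality gives
\[
\Pr(\mathcal E)\le\frac{c_0^2d/2+\log2}{c_1d-\log2}\le\frac12
\]
for small $c_0$ and $d\ge C$. Thus for some $a$ the excess is at least $\varepsilon\sigma_0/4$ with probability at least $1/2$. This has the stated order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:select}]
Choose $C$ so that all estimation errors are at most $\phi_T/4$. Parts (i) and (ii) follow directly, since $\hd_+(S)$ decreases as $S$ grows. For $j\in\widehat S$, optimality gives $\hd_+^2(\widehat S\setminus\{j\})-\hd_+^2(\widehat S)\ge\phi_T$. The population difference is then at least $\phi_T/2$, and Lemma \ref{lem:key}(ii) gives (iii).
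\end{proof}

\section{Proofs related to Section \ref{sec:inf}}\label{app:b}
By Lemma \ref{lem:ball}, $m_S=w^+$ for some $w=y_S-r'\lambda_S$ with $\norm{w}\le C$.

\begin{proof}[Proof of Lemma \ref{lem:bind}]
A zero-cost payoff $x$ satisfies $\E m_S\,\E x=-\operatorname{cov}(m_S,x)$. So $\sd(m_S)\ge s_0\E m_S$. Also $\sd(w)\ge\sd(w^+)$ and $\E w\le\E w^+$. Hence $\E w-\sd(w)/s_0\le0$ and $P(w\le0)\ge p_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
The statement is invariant to changes of basis in $\Y_S$ and $\X$. So take $\E GG'=I$ and $\E rr'=I$, with the price vector transformed accordingly. Then $|a|=1$. Write $\Delta=\Delta_S^*$ and $z_0=(\theta_S',\lambda_S')'$, so that $|z_0|\le C$.

\textbf{Step (1): anti-concentration.} For $v\in\V_S$ with $\norm{v}=1$,
\begin{equation}\label{eq:sb}
P(|v|\le s)\le Cs^{2/3}.
\end{equation}
We may take $s\le1/8$. If $\sd(v)\ge s^{1/3}$, use Assumption \ref{as:dens}. Otherwise $|\E v|\ge\sqrt3/2$, and Chebyshev's inequality applies. It follows that $\E(v^2\one_{\mathcal E})$ is bounded away from zero whenever $P(\mathcal E)$ is.

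Next, $\norm{m_S}\ge\E(m_Sx_0)/A=\E(m_0x_0)/A\ge A^{-2}$, and $\norm{m_S}_4\le A\norm{w}\le C$. The Paley-Zygmund inequality gives $P(w\ge c)\ge c$. Since also $P(w\le0)\ge1/A$, we get $\sd(w)\ge c$. So $w$ has density at most $C$.

\textbf{Step (2): the Jacobian.} For $z=(\theta',\lambda')'$, let $\Psi(z)$ and $H(z)$ be $\E\psi$ and $H$ from (\ref{eq:H}), evaluated at $y=G'\theta$ and $m=(G'\theta-r'\lambda)^+$. The first-order conditions are $\Psi(z_0)=0$ and $\widehat\Psi(\widehat z)=0$, where $\widehat z$ exists by Theorem \ref{th:lip} and Lemma \ref{lem:ball}. For $h=(h_\theta',h_\lambda')'$,
\begin{gather}
\widehat\Psi(z+h)-\widehat\Psi(z)=\int_0^1\widehat H(z+th)h\,dt,\label{eq:int}\\
h'H(z)h=\E\big[(G'h_\theta)^2\one\{m=0\}\big]+\E\big[(r'h_\lambda)^2\one\{m>0\}\big].\label{eq:quad}
\end{gather}
By Step (1), $h'Hh\ge c|h|^2$ for $H=H(z_0)$, so $|H^{-1}|\le C$. Identity (\ref{eq:quad}) also holds under $\hP$, so $t\mapsto h'\widehat\Psi(z_0+th)$ is nondecreasing.

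By the definition of $\Delta$, $|\widehat H(z)-H(z)|\le C\Delta$ for all $z$, and $|\widehat\Psi(z_0)|\le C\Delta$. Put $k=G'h_\theta-r'h_\lambda$. The indicators at $z_0$ and $z_0+h$ differ only if $|w|\le|k|$. Taking $s=|h|^{q/(q+1)}$,
\[
P(|w|\le|k|)\le Cs+(C|h|/s)^q\le C|h|^{q/(q+1)} .
\]
H\"older's inequality with exponents $q$, $q$ and $q/(q-2)$ now gives
\begin{equation}\label{eq:cont}
|\widehat H(z_0+h)-H|\le C(\Delta+|h|^\gamma).
\end{equation}

\textbf{Step (3): the expansions.} We localize as in \citet{hp}, with monotonicity in place of convexity. By (\ref{eq:int}) and (\ref{eq:cont}), if $\Delta$ and $|h|$ are below a small constant,
\[
h'\widehat\Psi(z_0+h)\ge c|h|^2-C\Delta|h| .
\]
This is positive for $|h|>C'\Delta$, and by monotonicity it stays positive farther along each ray. Hence $|\widehat z-z_0|\le C'\Delta$. The case $\hP=P$ gives uniqueness.

Applying (\ref{eq:int}) and (\ref{eq:cont}) with $h=\widehat z-z_0$ gives $|\widehat\Psi(z_0)+H(\widehat z-z_0)|\le C\Delta^{1+\gamma}$. This proves the second expansion. The gradient of $\widehat L$ equals $2\widehat\Psi$ up to the sign of one block, so it is $C$-Lipschitz and vanishes at $\widehat z$. Thus $|\widehat L(\widehat z)-\widehat L(z_0)|\le C\Delta^2$. Since $\widehat L(z_0)-L(z_0)=(\hP-P)(y_S^2-m_S^2)$, the first expansion follows.
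\end{proof}

Let $p=N+K+1$ and $\Gamma=\sup\{(\hP v^4)^{1/4}:v\in\V_S,\norm{v}\le1\}$.

\begin{lem}\label{lem:emp}
Under the conditions of Theorem \ref{th:normal}, with probability tending to one uniformly, $\Delta_S^*\le(\log T)^C\sqrt{p/T}$ and $\Gamma\le(\log T)^C$.
\end{lem}
\begin{proof}
First consider $n$ i.i.d.\ observations. Take a $1/4$-net of the unit sphere of $\V_S$ with at most $9^p$ points. Restricting $u$ and $v$ to the net changes $\Delta_S^*$ and $\Gamma$ by at most a factor two. The sets $\{w>0\}$ have at most $(n+1)^p$ traces on the sample. In case (a), symmetrization and the maximal inequality for finitely many Rademacher sums give $\E\Delta_S^*\le C\sqrt{\log n/n}$. Also $\E\Gamma^4\le C$.

In case (b), let $t_0=2A^2\log n$. The same argument bounds the expected contribution of $uv\one\{|uv|\le t_0\}$ by $Ct_0\sqrt{p\log n/n}$. For the rest, note that
\[
|uv|\one\{|uv|>t_0\}\le u^2\one\{u^2>t_0\}+v^2\one\{v^2>t_0\}.
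\]
Let $U$ be the maximum of $\sum_tu_t^2\one\{u_t^2>t_0\}$ over the net. Since $\E\exp(u^2\one\{u^2>t_0\}/(2A^2))\le1+2/n$, we have $\E U\le Cp$. Therefore
\[
\E\Delta_S^*\le C(\log n)^{3/2}\sqrt{p/n}+Cp/n,\qquad \Gamma^4\le C(t_0^2+U^2/n).
\]

For dependent data, split the dates into residue classes modulo $\ell=\lceil2A\log T\rceil$. The law of a class of size $n$ is within $n\beta(\ell)$ of the i.i.d.\ law in total variation \citep{yu}. These errors sum to at most $A/T$. Both $\Delta_S^*$ and $\Gamma$ are bounded by their maxima over the classes. Markov's inequality with factor $\ell^2$ and a union bound complete the proof, using $p\le2T^{1/2-\epsilon}$ in case (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:normal}]
In case (b), Assumption \ref{as:mom} holds for every $q$ after enlarging $A$, so we take $q$ large. In both cases Lemma \ref{lem:emp} then gives $\sqrt T(\Delta_S^*)^{1+\gamma}\to_p0$ and $(\Delta_S^*)^\gamma=O_p(T^{-1/5})$. By Theorem \ref{th:exp}, it suffices to treat the sample mean of a fixed linear combination $f$ of the influence functions. Each is a constant plus a bounded number of products of two variables with bounded $q$th moments, so the centered $f$ has $\norm{f}_{q/2}\le C$. For uniformity, it suffices to consider sequences of processes along which $\Omega$ converges, once we know that it is bounded.

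Fix $2<s<q/2$. The inequality of \citet{davydov} bounds the autocovariance of any $f$ at lag $k$ by $C\beta(k)^{1-2/s}\norm{f}_s^2$. Hence, for every set of dates $I$,
\begin{equation}\label{eq:var}
\operatorname{var}\Big(\sum_{t\in I}f_t\Big)\le C|I|\,\norm{f}_s^2 .
\end{equation}
In particular $|\Omega|\le C$. The Bartlett estimator $\widehat\Omega(f)$ is $(b_TT)^{-1}$ times the sum of squared demeaned sums over moving windows of length $b_T$, truncated at the ends of the sample. So its square root is a seminorm, $\widehat\Omega(f)\le b_T\hP f^2$, and $\E\widehat\Omega(f)\le C\norm{f}_s^2$. Clipping $f$ at a large fixed level changes it by a uniformly small amount in $L^s$. For both the limit law and the consistency of $\widehat\Omega(f)$, we may therefore assume that $f$ is bounded.

Use blocks of length $\lfloor T^{1/3}\rfloor$ separated by gaps of length $\ell$. The gaps are negligible by (\ref{eq:var}). The block sums are i.i.d.\ up to $o(1)$ in total variation, and each is $o(\sqrt T)$. Lindeberg's theorem gives the normal limit. The bias of $\widehat\Omega(f)$ vanishes by the covariance bound, and demeaning is negligible. Each sample autocovariance that it uses has variance $O(b_T/T)$, so its random error is $O_p(b_T^{3/2}/\sqrt T)=o_p(1)$.

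Finally, $|\widehat z-z_0|\le C\Delta_S^*$ and (\ref{eq:cont}) show that the estimated influence function satisfies $\hP(\widehat f-f)^2\le C\Gamma^4(\Delta_S^*)^{2\gamma}$, with maxima taken over the models involved. Thus $\widehat\Omega(\widehat f-f)=O_p(T^{1/4-2/5}(\log T)^C)=o_p(1)$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:normal} and proof of Corollary \ref{co:normal}]
The moment and density conditions hold for all normal variables, and $x_0=1$. Scale the tangency excess return to be $s+Z$ with $Z\sim N(0,1)$. Every zero-cost payoff is a multiple of it plus a mean-zero variable independent of $Z$. With risk-free return $R_f$, the variable
\[
m_0=\big(1+e^{-2sZ-2s^2}\big)/(2R_f)
\]
satisfies Assumption \ref{as:na}(ii). Lemma \ref{lem:bind} gives $P(m_S=0)\ge\Phi(-1/s_0)$.

It remains to bound the variances from below. By linear invariance of the Wald statistic, it suffices to treat $\delta_+^2(S)$ and normalized combinations $a'\theta$ of risk prices. Use the bases in the proof of Theorem \ref{th:exp}. Let $(\zeta_\theta',\zeta_\lambda')=(a',0)H^{-1}$, $u=G'\zeta_\theta$ and $v=u+r'\zeta_\lambda$. Up to sign and a constant, the influence function of $a'\theta_S$ is $uy_S-vw^+$. The variable $k=G'a$ has unit norm. It has mean zero, because $a$ gives no weight to the intercept. Hence
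\[
1=(a',0)H^{-1}H(a',0)'=\E(uk)-\E(vk\one\{w>0\})\le\sd(u)+\norm{v}.
\]
Step (1) of that proof also gives $\sd(w)\ge c$ and $\E y_S=\E m_S\ge c$. The possibly degenerate normal laws of $(u,v,y_S,w)$ that satisfy these inequalities and have norms at most $C$ form a compact set. The variances are continuous on it, so we need only show that they never vanish.

View the four variables as affine functions of a standard normal vector. If $uy_S-vw^+$ is constant, then $uy_S$ is constant on the half-space $\{w<0\}$, and so everywhere. As $y_S\ne0$, $u$ is constant. Also $vw=0$ on $\{w>0\}$, so $v=0$. This contradicts the last display. Similarly, if $y_S^2-(w^+)^2$ is constant, then $y_S$ is constant and so is $w^+$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ci}]
Fix a nonrandom $y\in\Y_S$ with $\norm{y}\le R$, for $R$ as in (\ref{eq:level}), and let $m_y=w^+$ attain $\delta_+(y)$. Repeat the proof of Theorem \ref{th:exp} in the variable $\lambda$ alone. The bound $P(w\ge c)\ge c$ did not use Assumption \ref{as:bind}, and it makes the lower right block of $H$ uniformly positive definite. It also gives $\norm{w}\ge c$, so (\ref{eq:sb}) can replace the density bound for $w$. This yields (\ref{eq:cont}) with a smaller positive exponent, which is enough for the localization. Thus $|\widehat\lambda-\lambda|\le C\Delta_S^*$ and
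\[
\hd_+^2(y)-\delta_+^2(y)=(\hP-P)(y^2-m_y^2)+O\big((\Delta_S^*)^2\big).
\]
By Lemma \ref{lem:emp}, whose proof uses only moments and mixing, the remainder is $o_p(T^{-1/2})$. The same lemma and the law of large numbers give $\widehat s(y)-\max\{\varsigma,\sd(y^2-m_y^2)\}\to_p0$. The central limit theorem, applied along subsequences on which the variance converges, shows that
\[
\Pr\big(\pm\sqrt T(\hd_+^2(y)-\delta_+^2(y))>z\widehat s(y)\big)\le\alpha/2+o(1)
\]
for each sign, uniformly in $P$ and $y$.

Take $y=y_S$, which belongs to the set in Step (1) with probability tending to one. This bounds the probability that $LB>\delta_+^2(S)$. Next take $y=\widetilde y$, conditionally on the first half of the sample. Since $\delta_+(\widetilde y)\ge\delta_+(S)$, this bounds the probability that $UB<\delta_+^2(S)$.

For the length, (\ref{eq:level}) and Lemma \ref{lem:ball} give $\widehat s(y)\le\varsigma+C\Gamma^2=O_p(1)$ for all relevant $y$. The functions $(v^+)^2$, $\norm{v}\le1$, are Lipschitz in a parameter of bounded dimension, with a Lipschitz constant bounded in $L^2$. For such classes the expected supremum of the empirical process is bounded \citep[Example 19.7 and Corollary 19.35]{vdv}. So $\Delta_S=O_p(T^{-1/2})$ on the full sample and on each half. Theorem \ref{th:lip} and Lemma \ref{lem:ball} complete the proof.
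\end{proof}

\section{Proofs related to Section \ref{sec:break}}\label{app:c}
We use the convex form of Gordon's comparison theorem \citep[Theorem 3]{toh}. Let $\mathcal B\subset\mathbb R^J$ and $\mathcal U\subset\mathbb R^T$ be compact, and let $\chi$ be continuous. Let the matrix $W$ and the vectors $e,h$ have independent standard normal entries, and put
\[
V=\min_{b\in\mathcal B}\max_{u\in\mathcal U}\{u'Wb-\chi(u)\},\qquad
V^*=\min_{b\in\mathcal B}\max_{u\in\mathcal U}\{|b|\,e'u+|u|\,h'b-\chi(u)\}.
\]
Then $\Pr(V<t)\le2\Pr(V^*\le t)$. If $\mathcal B$, $\mathcal U$ and $\chi$ are convex, also $\Pr(V>t)\le2\Pr(V^*\ge t)$.

\begin{proof}[Proof of Theorem \ref{th:break}]
\textbf{Step (1): the function $D$.} It is 1-Lipschitz. Conditioning on $(r,g)$ gives $D(\sigma)\ge\delta_+(S)$. Using the pair $(y_S,m_S)$ gives $D(\sigma)^2\le\delta_+^2(S)+\sigma^2$. Let $\bar\xi$ be $\xi$ clipped at $\pm t$. It is orthogonal to $\Y_S$, so (\ref{eq:mass}) gives
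\[
\norm{\bar\xi}\,\norm{y+\sigma\xi-m}\ge\sigma\E(\xi\bar\xi)-tA^2
\]
for all $y\in\Y_S$ and $m\in\M$. Letting $\sigma\to\infty$ and then $t\to\infty$ shows that $D(\sigma)/\sigma\to1$. So $D(\sigma)-\sigma\sqrt\kappa\to\infty$, and the minimum defining $\Lambda$ is attained. The claims about $\Lambda$ and $\kappa_c$ follow from these facts and from $\min_\sigma\{\sqrt{\delta^2+\sigma^2}-\sigma\sqrt\kappa\}=\delta\sqrt{1-\kappa}$.

\textbf{Step (2): comparison.} Condition on the original data, and view $\Y_S$ and the feasible set $\widehat\M$ of (\ref{eq:qp}) as subsets of $\mathbb R^T$. The ergodic theorem and a finite net give $\Delta_S\to0$ almost surely. So $\widehat\M$ is eventually nonempty by Lemma \ref{lem:ball}. It is compact because $x_0\ge1$. Let $\chi$ be its support function, and let $\mathcal U$ be the unit ball of $\Y_S^\perp$. If $W$ is the matrix of noise factors, then
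\[
\hd_{+,J}=\inf_bF(b),\qquad F(b)=\frac{\operatorname{dist}(Wb,\widehat\M+\Y_S)}{\sqrt T}=\frac1{\sqrt T}\max_{u\in\mathcal U}\{u'Wb-\chi(u)\}.
\]
In $V^*$, the best $b$ of length $\sigma$ is $-\sigma h/|h|$ for every $u$. The objective is positively homogeneous in $u$. Its maximum at this $b$, divided by $\sqrt T$, is therefore
\[
\big(\widehat D(\sigma)-\sigma|h|/\sqrt T\big)^+,\qquad \widehat D(\sigma)=\operatorname{dist}(\sigma e,\widehat\M+\Y_S)/\sqrt T .
\]

\textbf{Step (3): the limit.} We have $|h|/\sqrt T\to_p\sqrt\kappa$. The process $(r_t,g_t,e_t)$ is stationary and ergodic, and $\widehat D(\sigma)$ is the sample version of $D(\sigma)$. Apply Lemmas \ref{lem:key}(i) and \ref{lem:ball} to the span of $\V_S$ and $\xi$. The convexity argument in the proof of Theorem \ref{th:lip} works equally on the affine space $\Y_S+\sigma\xi$, and gives $\widehat D(\sigma)\to_pD(\sigma)$. This is uniform on bounded intervals, as $\widehat D$ is Lipschitz with constant $|e|/\sqrt T\to_p1$.

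Choose $B$ so that $D(\sigma)-\sigma\sqrt\kappa>D(0)+1$ for all $\sigma\ge B$. The two-sided comparison on the ball $\{|b|\le B\}$ gives $\min_{|b|\le B}F(b)\to_p\Lambda(\kappa)$. The one-sided comparison on the sphere $\{|b|=B\}$ gives $\min_{|b|=B}F(b)>F(0)$ with probability tending to one. Since $F$ is convex, its infimum is then attained in the ball.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:break}]
Rescaling $\M$ does not change $\kappa_c$, so take $R_f=1$. The right side of the equation for $\eta$ is continuous, with limits $\infty$ at $-\infty$ and $0$ at $+\infty$. Let $\eta$ be any solution. Put
\[
\nu=1/\mu(\eta),\qquad b=-s/\Phi(\eta),\qquad \sigma^2=\nu^2-b^2=\frac{\Phi(\eta)-\mu(\eta)\mu(-\eta)}{\Phi(\eta)\mu(\eta)^2}.
\]
The last numerator is $\operatorname{var}((\eta+\xi)^+)>0$. With $Z$ as in Appendix \ref{app:b}, define
\[
y=1+\sigma\xi,\qquad m=(\nu\eta+\sigma\xi+bZ)^+,\qquad f=y-m .
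\]
Then $\E m=1$. Stein's lemma gives $\E(mZ)=b\Phi(\eta)=-s$ and $\E(m\xi)=\sigma\Phi(\eta)$. So $m\in\M$. It has the form $(y-x)^+$ with $x\in\X$, so by (\ref{eq:id}) it is the projection of $y$ on $\M$. Moreover $\E f=0$ and $\E m^2=\nu\eta+\nu^2\Phi(\eta)$. Since $\mu(\eta)-\mu(-\eta)=\eta$,
\[
\E(fm)=1-s^2/\Phi(\eta)-\eta/\mu(\eta)=0 .
\]
The projection property now gives $\E(fm')\le0$ for all $m'\in\M$. Also $\norm{f}^2=\sigma\E(f\xi)=\sigma^2\Phi(-\eta)$. For any constant $y'$, any $\sigma'>0$ and any $m'\in\M$,
\[
\norm{f}\,\norm{y'+\sigma'\xi-m'}\ge\sigma'\E(f\xi)=\sigma'\norm{f}^2/\sigma .
\]
Thus $D(\sigma')/\sigma'\ge\norm{f}/\sigma$, with equality at $\sigma'=\sigma$. Hence $\kappa_c=\Phi(-\eta)$, which also shows that $\eta$ is unique.
\end{proof}

\end{document}
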